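# The Limits of Timely Persuasion With Many Sources: A Coding Theorem for Truthful Updates

Claude

*Autonomous unpublished manuscript*

**Abstract**—A sender observes $n$ independent continuous-time Markov sources. Truthful updates become available at state-dependent Poisson intensities that sum to at most $n\rho$, and the sender can only release or withhold them. For binary sources, this game has been solved when every update is released and the receiver either holds the last update or ignores them all. We remove both restrictions: the sender commits to any causal policy, and the receiver acts on its Bayesian belief about each source. For finite-state sources of finitely many types, with continuous or threshold utilities, we prove that the optimal utility per source converges as $n\to\infty$ to the value of a single-source linear program, and never exceeds it. In the binary game, the limiting gap to the static Bayesian persuasion value decays exponentially in $\rho$, and we find the exact exponent. Every policy that treats the sources separately leaves a gap of order at least $1/\rho$. If the sources instead share one update clock, the relevant total budget is of order $n/\ln n$, and we determine that limit as well.

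**Index Terms**—Bayesian persuasion, information timeliness, continuous-time Markov chains, Poisson channel, causal coding.

## I. Introduction

A company that reports on hundreds of product lines may be unable to falsify any figure and still be free to decide which figures go out today. An investor who knows its reporting rule learns from each figure and from each silence. If the rule for one product depends on how the others are doing, a truthful figure about that product is also news about the others.

Gundogan and Bastopcu [1] introduced a model of persuasion by timing. A sender divides a budget of state-dependent Poisson intensities among binary continuous-time Markov chains (CTMCs) and wants each chain to be estimated as 1. They solve the game for constant intensities and a receiver limited to a zero-order-hold estimator or its prior. Each persuaded source then carries a fixed cost, and the sources interact only through the budget. They leave the belief-tracking receiver open, and point out that it could exploit silence to the sender's disadvantage [1, Remark 1]. This leads to our question:

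*How much can a sender achieve with many sources, a fixed intensity budget, and control over timing alone, when the receiver draws every valid inference?*

We answer it exactly in the limit of many independent sources. An update plays two roles. It is evidence, which sends the belief about its own source to certainty. It is also an output of a Poisson channel, which can carry a signal about all the other sources. The optimal policies in our proof use both roles at once. In the binary game, the budget per source needed to come within $\delta$ of the static persuasion value is of order $\ln(1/\delta)$. Policies that treat the sources separately need order $1/\delta$ or more.

The model of [1] has been extended to opposing senders [2], again with a zero-order-hold receiver, and to gossip networks [3]. Dynamic versions of Bayesian persuasion [4] allow arbitrary signals about one Markov state, without a budget [5]–[8]. Our stationarity condition is related to the absorbing sets of [8]. Kolb and Zhou [9] study the timing of a single piece of evidence about a switching state. With aligned objectives, index policies have been developed for scheduling updates of many Markov sources [10].

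The closest result to ours is due to Le Treust and Tomala [11]. They link many i.i.d. persuasion problems across a fixed memoryless channel and obtain a belief-splitting problem with a mutual information constraint. Using payoff-relevant choices as code symbols goes back at least to [12]. In our setting the states evolve, the receiver acts in real time with unlimited memory, and the channel is made of the sources themselves. A symbol can be sent only when it is true, and sending it disturbs the beliefs that the sender wants to maintain.

Several ingredients are classical: the capacity of the peak-limited Poisson channel [13], [14], the information carried by addresses and timing [15], [16], sequential coding across parallel sources [17], soft covering and the likelihood encoder [18], [19], and the balance between information supply and dissipation in a filter [20].

Our contributions are as follows.

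- In Section III, we bound every causal policy, for every $n$, by a single-source linear program.
- In Section IV, we show that this bound is attained as $n\to\infty$, for the sources and utilities of Section II.
- In Section V, we convert the intensity budget into an information rate, and we solve a variant with a shared clock.
- In Section VI, we treat the binary game. We find the exact exponent, prove the lower bound for separate treatment, and show that in the limit 77% of the budget suffices to match the optimum of [1] against a Bayesian receiver.
- In Section VII, we evaluate the bounds numerically.

## II. System Model and Problem Formulation

The sources $X_1,\dots,X_n$ are independent stationary CTMCs on a set $\mathcal X$ of $d\ge2$ states. There are $K$ types, with $n/K$ sources of each. Type $k$ has an irreducible generator $Q_k$ and stationary law $\pi_k$. We omit $k$ when it is clear.

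Beliefs are row vectors in the simplex $\Delta$, whose vertices are $e_x$. We write $P_t=\exp(tQ)$, $H$ for entropy in nats, $\|\cdot\|$ for the Euclidean norm, and $|b|=\sum_x b_x$.

The sender chooses intensities $b_{ix}\ge0$ subject to the conditional intensity budget of [1],
$$\sum_{i,x}b_{ix}\le R. \tag{1}$$
Each pair $(i,x)$ has an independent Poisson clock of rate $b_{ix}$ and a *gate*. When the clock rings at time $t$, the update $(i,x)$ is delivered if $X_i(t-)=x$ and the gate is open. The gates may be any processes predictable with respect to the sources, the clocks, and an independent private random seed. A *policy* consists of the intensities and the gate rules. The sender commits to it publicly.

### A. The Receiver's Beliefs

Let $\mathcal F_t$ be the history of delivered updates, and let $p_i(t)$ be the law of $X_i(t)$ given $\mathcal F_t$. At each time the receiver acts on this belief, which gives the sender a utility $v_k(p_i(t))$. We assume throughout that
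$$v_k(p)=v_k^{0}(p)+\sum_{a\in\mathcal A_k}\mathbf 1\{a\cdot p\ge0\}. \tag{2}$$
Here $v^0_k\ge0$ is continuous, $\mathcal A_k$ is finite and possibly empty, and some belief satisfies $a\cdot p>0$ for all $a\in\mathcal A_k$. For example, $v(p)=\max_xp_x$ describes cooperative tracking.

In the **binary game**, $\mathcal X=\{0,1\}$, with rate $\lambda$ from 0 to 1 and rate $\mu$ from 1 to 0. We identify a belief with the probability of state 1, so $\pi=\lambda/\kappa$, where $\kappa=\lambda+\mu$. With the utilities of [1], the receiver estimates 1 when $p\ge q$. Thus $v(p)=\mathbf 1\{p\ge q\}$. As in [1], we assume $\pi_k<q<1$ for all $k$. The policies of [1] have $(b_{i0},b_{i1})=(c_i,s_i)$ and keep all gates open.

### B. The Sender's Persuasion Problem

The optimal utility per source is
$$V_n(R)=\sup\ \limsup_{T\to\infty}\frac1{nT}\sum_{i=1}^n\mathbb E\int_0^Tv(p_i(t))\,dt ,$$
where the supremum is over policies that satisfy (1). Our lower bounds also hold with $\liminf$, and with strict inequalities in (2).

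### C. A Single-Source Program

Define the *dissipation* of a belief by
$$g(p)=\sum_{x\ne x'}p_xQ_{xx'}\ln\frac{p_x/\pi_x}{p_{x'}/\pi_{x'}} ,$$
with the usual conventions for relative entropy. It is the rate at which $D(p\|\pi)$ decreases when nothing is learned. Also let
$$B_f(p',p)=f(p')-f(p)-\nabla f(p)\cdot(p'-p).$$

Consider a random tuple $(k,b,p,y)$ in which $k$ is uniform, $(k,b)$ takes finitely many values, $p\in\Delta$, and $0\le y_x\le b_xp_x$. We call $(k,b)$ the *class*. The variable $y_x$ represents the rate at which the receiver expects the update $x$. The law of the tuple is *balanced* if
$$\mathbb E\Big[\nabla f(p)\cdot pQ_k+\sum_xy_xB_f(e_x,p)\ \Big|\ k,b\Big]\le0 \tag{3}$$
for every convex $f\in C^1(\Delta)$. In words, the updates must not spread beliefs faster than the source contracts them. Linear functions $f$ show that $\mathbb E[p\mid k,b]=\pi_k$.

For $\rho>0$, define
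$$
\begin{aligned}
W(\rho)=\sup\quad&\mathbb E\,v_k(p)\\
\text{s.t.}\quad&\text{the law is balanced},\qquad \mathbb E|b|\le\rho,\\
&\mathbb E\,g_k(p)\le\mathbb E\sum_xy_x\ln\frac{b_x}{y_x}.
\end{aligned} \tag{4}
$$
Terms with $y_x=0$ are zero. This program is linear in the law and does not involve $n$.

## III. An Upper Bound for All Causal Policies

We first show that correlation between sources can only increase dissipation. Let $\mathbf Q$ and $\boldsymbol\pi$ be the generator and stationary law of $X=(X_1,\dots,X_n)$.

**Lemma 1.** *The function $g$ is nonnegative, convex and lower semicontinuous. It vanishes at $\pi$ and is infinite on the boundary of $\Delta$. For interior $p$,*
$$g(p)=-\sum_x(pQ)_x\ln(p_x/\pi_x). \tag{5}$$
*If $\mathbf p$ is a strictly positive law on $\mathcal X^n$ with marginals $p_i$, then*
$$-\sum_z(\mathbf p\mathbf Q)_z\ln(\mathbf p_z/\boldsymbol\pi_z)\ge\sum_ig(p_i). \tag{6}$$

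**Proof:** The function $(s,t)\mapsto s\ln(s/t)$ is convex and lower semicontinuous, so $g$ is too. With $u_x=p_x/\pi_x$, the inequality $s\ln(s/t)\ge s-t$ gives
$$g(p)\ge\sum_{x\ne x'}\pi_xQ_{xx'}(u_x-u_{x'})=0.$$
At a boundary point, irreducibility provides $x,x'$ with $p_x>0=p_{x'}$ and $Q_{xx'}>0$, so $g=\infty$. Identity (5) holds because the rows of $Q$ sum to zero.

For the same reason, the transitions of source $i$ contribute
$$\sum_{z_{-i}}\mathbf p(z_{-i})\,g\big(\mathbf p(\cdot\mid z_{-i})\big)$$
to the left side of (6). By convexity, this is at least $g(p_i)$. ∎

**Theorem 1.** *For every $n$ and $\rho>0$, we have $V_n(n\rho)\le W(\rho)$.*

**Proof:** Fix a policy. Let $\mathbf p(t)$ be the joint posterior and let $N_{ix}$ count the updates $(i,x)$. Let $y_{ix}(t)$ be the $\mathcal F_t$-intensity of $N_{ix}$, and let $\mathbf p^{ix}(t)$ be the posterior that such an update would produce. The product $y_{ix}\mathbf p^{ix}_z$ is the predictable projection of $b_{ix}\mathbf 1\{\text{gate open},\,X(t-)=z,\,z_i=x\}$. Hence
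$$y_{ix}(t)\,\mathbf p^{ix}_z(t)\le b_{ix}\,\mathbf p_z(t-)\,\mathbf 1\{z_i=x\}. \tag{7}$$

The intensities are bounded, and almost surely no update coincides with another update or a source transition. The filtering equation for point processes [21, Ch. IV] therefore reads
$$d\mathbf p=\mathbf p\mathbf Q\,dt+\sum_{i,x}\big(\mathbf p^{ix}-\mathbf p(t-)\big)(dN_{ix}-y_{ix}\,dt).$$
For every $C^1$ function $\Psi$, it follows that
$$\mathbb E\Psi(\mathbf p(T))-\Psi(\boldsymbol\pi)=\mathbb E\int_0^T\Big[\nabla\Psi(\mathbf p)\cdot\mathbf p\mathbf Q+\sum_{i,x}y_{ix}B_\Psi(\mathbf p^{ix},\mathbf p)\Big]dt. \tag{8}$$

First take $\Psi(\mathbf p)=f(p_i)$ with $f$ convex. The $i$th marginal of $\mathbf p^{ix}$ is $e_x$, and updates of other sources contribute nonnegative terms. Thus
$$\mathbb E\int_0^T\Big[\nabla f(p_i)\cdot p_iQ+\sum_xy_{ix}B_f(e_x,p_i)\Big]dt\le2\max|f|. \tag{9}$$

Next take $\Psi(\mathbf p)=D((1-\delta)\mathbf p+\delta\boldsymbol\pi\,\|\,\boldsymbol\pi)$ with $0<\delta<1$. The left side of (8) is nonnegative. By (6) and $\boldsymbol\pi\mathbf Q=0$, the drift term is at most $-\sum_ig((1-\delta)p_i+\delta\pi)$. The term $B_\Psi(\mathbf p^{ix},\mathbf p)$ is the relative entropy between the two laws after each is mixed with $\boldsymbol\pi$. By joint convexity and (7),
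$$B_\Psi(\mathbf p^{ix},\mathbf p)\le D(\mathbf p^{ix}\|\mathbf p)\le\ln(b_{ix}/y_{ix}).$$
Letting $\delta\to0$ and using Fatou's lemma, we obtain
$$\mathbb E\int_0^T\sum_ig(p_i)\,dt\le\mathbb E\int_0^T\sum_{i,x}y_{ix}\ln\frac{b_{ix}}{y_{ix}}\,dt. \tag{10}$$

Now draw $i$ uniformly and $t$ uniformly from $[0,T]$. The tuple $(i,p_i(t),y_i(t))$ lies in a compact set. Take a weak limit of its law along horizons that attain the policy's $\limsup$, and attach to each $i$ its type and intensities.

By (7) and (9), the limit law is balanced. It satisfies the budget constraint by (1). It satisfies the information constraint by (10), since $g$ is lower semicontinuous and $y\ln(b/y)$ is continuous. Finally, $v$ is bounded and upper semicontinuous, so the objective of the limit law is at least the policy's utility. ∎

## IV. Optimal Information Revelation With Many Sources

We now turn any feasible law in (4) into a policy. We first sustain its beliefs for one source, using an auxiliary signal that the sender does not actually have. We then encode these signals in the gates.

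### A. A Stationary Slot for One Source

Consider a time slot of length $h$. A *mode* is a pair $(p,\alpha)\in\Delta\times[0,1]^d$. Given the mode, the initial state has law $p$. An offset $Z$ is drawn uniformly from $[0,1]$, independently. Gate $x$ is open on an interval of length $\alpha_xh$ that starts at $Zh$ and wraps around the slot.

Let $r$ be the posterior of the final state given the mode, the offset and the updates. Set $L=\ln(1/\alpha_x)$ if the first update is $x$, and $L=0$ if there is none. Given the mode, the first update confines $Z$ to a set of measure $\mathrm e^{-L}$.

**Lemma 2.** *Let $(k,b,p^\circ,y^\circ)$ have a balanced law with $\mathbb Eg(p^\circ)<\infty$, and let $\eta>0$. For each class $\nu$, put*
$$\Gamma_\nu=\mathbb E\Big[g(p^\circ)-\sum_xy_x^\circ\ln(b_x/y_x^\circ)\ \Big|\ \nu\Big].$$
*There are Lipschitz functions $0\le\tilde v_\nu\le v$ such that, for arbitrarily small $h$, every class has a law of modes with $\mathbb Ep=\pi$ and the following properties:*

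*(a) $\mathbb Ef(r)\le\mathbb Ef(p)$ for every continuous convex $f$;*

*(b) $\mathbb EH(r)-\mathbb EH(p)-\mathbb EL\le h(\Gamma_\nu+\eta)$;*

*(c) $\mathbb E\tilde v_\nu(r)\ge\mathbb E[v(p^\circ)\mid\nu]-\eta$.*

**Proof:** Fix a class. We will choose a small $\tau$, then a small $\varepsilon$, then $\tilde v$, and finally $h=\tau/m$ with $m$ a large integer. The same $\tau,\varepsilon,m$ serve all of the finitely many classes. By Lemma 1, $p^\circ$ is almost surely interior.

*Step 1 (Construction):* Let $\xi$ be independent of $(p^\circ,y^\circ)$ and uniform on a closed ball in the relative interior of $\Delta$, on which $a\cdot\xi>0$ for all $a\in\mathcal A_k$. Fix $\theta>0$ so small that $\zeta=\pi-\theta(\mathbb E\xi-\pi)$ is interior.

The *main law* uses, with probability $\theta/(\theta+\varepsilon)$, the smoothed mode
$$p=(1-\varepsilon)p^\circ+\varepsilon\xi,\qquad\alpha_x=\frac{y_x^\circ}{b_xp_x^\circ},$$
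with $\alpha_x=0$ if $b_x=0$. Otherwise it uses the mode $(\zeta,0)$.

The *refresh law* uses the mode $(e_xP_{jh},0)$, where $x\sim\pi$ and $j$ is independently uniform on $\{0,\dots,m-1\}$.

Both laws have mean belief $\pi$. We mix them, giving the refresh law weight $\delta=(2|b|+2)\tau$.

Under the refresh law, $r=pP_h$. For any $\varphi$ that vanishes at the vertices, telescoping gives
$$\mathbb E_{\rm ref}[\varphi(r)-\varphi(p)]=\frac h\tau\sum_x\pi_x\varphi(e_xP_\tau). \tag{11}$$
For any mode, put $y_x=b_x\alpha_xp_x$. The probabilities of seeing no update and ending in each state form the vector
$$p+h(pQ-y)+O(h^2), \tag{12}$$
uniformly in the mode and offset.

*Step 2 (Proof of (a)):* Since $\mathbb Er=\mathbb Ep=\pi$, we may subtract an affine function from $f$. It thus suffices to prove $\mathbb E\varphi(r)\ge\mathbb E\varphi(p)$ for concave $\varphi\ge0$ that vanish at the vertices.

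Extend $\varphi$ homogeneously of degree one to $\mathbb R_+^d$. The extension is concave and nonnegative, hence superadditive and nondecreasing. Let $1/\Phi>0$ be the smallest entry of $P_\tau$. Then $\varphi(u)\le\Phi\,\varphi(e_xP_\tau)$ for all $u\in\Delta$ and all $x$. Unless $\varphi\equiv0$, we may therefore normalize
$$\sum_x\pi_x\varphi(e_xP_\tau)=1.$$

Take $\tau$ so small that the diagonal entries of $P_\tau$ are at least $1/2$, and take $\varepsilon\le1/\Phi$. Then $e_x':=(1-\varepsilon)e_x+\varepsilon\xi\le2e_xP_\tau$ coordinatewise. Monotonicity and Euler's identity $\nabla\varphi(u)\cdot u=\varphi(u)$ give
$$\varphi\le\Phi\ \text{on }\Delta,\qquad\varphi(e_x')\le\frac2{\pi_x},\qquad0\le\partial_x\varphi(u)\le\frac{\Phi}{u_x}. \tag{13}$$
The last bound holds for every supergradient at an interior $u\in\Delta$.

By (11), the refresh law contributes $(2|b|+2)h$ to $\mathbb E[\varphi(r)-\varphi(p)]$. It remains to show that, for all small $h$ and all normalized $\varphi$,
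$$\mathbb E_{\rm main}[\varphi(r)-\varphi(p)]\ge-(2|b|+2)h. \tag{14}$$

Suppose that (14) fails along $h_j\to0$ and $\varphi_j$. By (13), a subsequence of $\varphi_j$ converges locally uniformly on the open orthant to a concave homogeneous $\varphi$ that also satisfies (13). The limit is differentiable almost everywhere on $\Delta$. At each point of differentiability, supergradients of $\varphi_j$ at points tending to it converge to $\nabla\varphi$ [22, Thms. 10.9, 24.5, 25.5].

The mode $(\zeta,0)$ contributes $O(\varepsilon\Phi h_j)$. In the smoothed modes, discard the nonnegative contribution of outcomes with an update, and use (12) and homogeneity. The belief $p$ has a density and stays away from the boundary. By bounded convergence,
$$\liminf_j\frac{\mathbb E[\varphi_j(r)-\varphi_j(p)]}{h_j}\ge\mathbb E[\nabla\varphi(p)\cdot(pQ-y)], \tag{15}$$
where the expectations are over the smoothed modes.

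The function $\bar\varphi(u)=\mathbb E_\xi\,\varphi(u')$, with $u'=(1-\varepsilon)u+\varepsilon\xi$, is concave. It is $C^1$ on $\Delta$, being an average of a Lipschitz function over a ball. Euler's identity and (13) give
$$B_{\bar\varphi}(e_x,u)=\mathbb E_\xi[\varphi(e_x')-\nabla\varphi(u')\cdot e_x']\le\frac2{\pi_x}-(1-\varepsilon)\mathbb E_\xi\,\partial_x\varphi(u').$$
Apply (3) to $-\bar\varphi$ and use $\mathbb Ey_x^\circ\le b_x\pi_x$. This yields
$$\mathbb E\big[\nabla\varphi(p)\cdot(1-\varepsilon)(p^\circ Q-y^\circ)\big]\ge-2|b|.$$
The vectors $(1-\varepsilon)(p^\circ Q-y^\circ)$ and $pQ-y$ differ by $O(\varepsilon)$. So the right side of (15) is at least
$$-2|b|-O\big(\Phi\,\mathbb E[\varepsilon/\min_xp_x]\big).$$

The variable $\varepsilon/\min_xp_x$ is bounded uniformly in $\varepsilon$, and it tends to zero almost surely as $\varepsilon\to0$. Neither error bound depends on $\varphi$. We can therefore fix $\varepsilon$ in advance so that
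$$\liminf_j h_j^{-1}\,\mathbb E_{\rm main}[\varphi_j(r)-\varphi_j(p)]\ge-2|b|-1.$$
This contradicts the failure of (14), and (a) follows.

*Step 3 (Proof of (b)):* Consider the main law with $\varepsilon$ fixed. An update has probability $O(h)$ and leaves $r$ within $O(h)$ of a vertex. Such outcomes contribute $o(h)$ to $\mathbb EH(r)$.

The homogeneous extension of $H$ has partial derivatives $-\ln p_x$ on $\Delta$. By (12), (5) and $\mathbb E[pQ]=0$,
$$\mathbb E_{\rm main}[H(r)-H(p)]=h\,\mathbb E_{\rm main}\Big[g(p)+\sum_xy_x\ln p_x\Big]+o(h).$$
The first update is $x$ with probability $hb_x\alpha_x(p_x+O(h))$. Hence
$$\mathbb E_{\rm main}L=h\,\mathbb E_{\rm main}\sum_xy_x\ln(1/\alpha_x)+O(h^2).$$
Together with (11), these identities show that the left side of (b), divided by $h$, tends to
$$(1-\delta)\,\mathbb E_{\rm main}\Big[g(p)-\sum_xy_x\ln\frac{b_x}{y_x}\Big]+(2|b|+2)\sum_x\pi_xH(e_xP_\tau).$$
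As $\varepsilon\to0$, the expectation has $\limsup$ at most $\Gamma_\nu$, by convexity of $g$ and continuity of $y\ln(b/y)$. Both $\delta$ and the last term tend to zero with $\tau$. This proves (b).

*Step 4 (Proof of (c)):* Let $v^-$ be (2) with strict inequalities. In a smoothed mode, $a\cdot p^\circ\ge0$ implies $a\cdot p>0$. So $\mathbb E_{\rm main}v^-(p)\ge\mathbb Ev(p^\circ)-\eta/4$ for small $\varepsilon$.

Since $v^-$ is lower semicontinuous, it is an increasing limit of nonnegative Lipschitz functions. Choose one of them, $\tilde v$, that loses at most another $\eta/4$. This choice does not depend on $h$, because the main law does not. Under the main law, $r-p\to0$ in probability as $h\to0$. Taking $\tau$ with $\delta\max v\le\eta/4$ completes the proof. ∎

### B. Encoding the Signals in the Gates

**Theorem 2.** *For every $\rho>0$,*
$$\lim_{n\to\infty}V_n(n\rho)=W(\rho).$$

**Proof:** By Theorem 1, only the lower bound remains. Take a feasible law in (4), with objective $J$ and class probabilities $\omega_\nu$. Its information constraint says that $\sum_\nu\omega_\nu\Gamma_\nu\le0$.

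Fix $\eta\in(0,1)$ and let $\sigma=\rho\min_{k,x}\pi_{k,x}/6$. Apply Lemma 2 with accuracy $\eta'=\min\{\eta,\eta\sigma/3\}$ and a small $h$. Fix integers $G>3\ln d/(\eta\sigma h)$ and $S>G$. Choose $T_0$ such that $|P_{T_0}(x,x')/\pi_{x'}-1|\le h$ for all types and states.

A *frame* consists of a silent period of length $T_0$ followed by $S$ slots. Slot $j$ runs from $t_j$ to $t_{j+1}$. All these parameters stay fixed as $n\to\infty$.

*Step 1 (A reference system):* For each class, form $G$ groups of $\lfloor(1-\eta)\omega_\nu n/G\rfloor$ sources, with the type and intensities of that class. Call the remaining $\eta n+O(1)$ sources *carriers*. Each carrier receives intensity $\rho/2$ on one state. Then (1) holds for large $n$.

In the reference system the sources operate independently. At time $t_j$, source $i$ has a belief $r_{ij}$, with $r_{i1}=\pi$. A public signal $U_{ij}\in[0,1]$ selects its mode $(p,\alpha)=\psi_{ij}(r_{ij},U_{ij})$. Writing $p(r,u)$ for the belief component of $\psi_{ij}(r,u)$, we require $\int_0^1p(r,u)\,du=r$.

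Given the past and $X_i(t_j)=x$, the signal has density
$$\ell_{ij}(u)=p_x(r_{ij},u)/r_{ij,x}.$$
By Bayes' rule, $U_{ij}$ is uniform given the public past, and the resulting posterior is $p$. The slot is then run with a public offset $Z_{ij}$, and it produces $r_{i,j+1}$.

We choose the maps $\psi_{ij}$ as follows.

- A carrier keeps $p=r$ and uses $\alpha_x=1/\mathrm e$. Its state is stationary, so $\mathbb EL\ge\sigma h$ in every slot when $h$ is small.
- A source in group $j$ uses the mode $(\pi,0)$ before slot $j$. In slot $j$, its mode is drawn from the law in Lemma 2.
- In later slots we use Strassen's theorem [23]: property (a) implies that the laws of $r$ and $p$ have a coupling with $\mathbb E[p\mid r]=r$. We draw $p$ from this kernel, and then $\alpha$ from its conditional law given $p$.

By induction, the mode of a source in group $j$ has the law of Lemma 2 in every slot from $j$ on.

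*Step 2 (Information rates):* Let $\Theta_{ij}$ be the posterior density of $(U_{ij},Z_{ij})$ on $[0,1]^2$, given $r_{ij}$ and the updates of source $i$ in slot $j$. Define
$$A_j=\sum_i\ln\ell_{ij}(U_{ij}),\qquad Y_j=\sum_i\ln\Theta_{ij}(U_{ij},Z_{ij}).$$

A term of $A_j$ is integrable, with mean $\mathbb EH(r_{ij})-\mathbb EH(p)\in[0,\ln d]$. A term of $Y_j$ has an integrable negative part. Its mean is the expected relative entropy of $\Theta_{ij}$ from the uniform law. This is at least $\mathbb EL_{ij}$, because given $U_{ij}$ the updates confine $Z_{ij}$ to a set of measure $\mathrm e^{-L_{ij}}$.

Let $\bar A_j=\lim\mathbb EA_j/n$ and $\bar L_j=\lim\sum_i\mathbb EL_{ij}/n$. The groups activated earlier, the group activated now, and the carriers give the three terms in
$$\bar A_j-\bar L_j\le h\eta'+\frac{\ln d}G-\eta\sigma h<0. \tag{16}$$
The first term uses (b), and the fact that the same fraction of every class is active.

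Choose $\bar A_j<\beta_1<\beta_2<\beta_3<\bar L_j$. Each sum consists of a fixed number of i.i.d. families. By the law of large numbers,
$$\Pr(A_j>n\beta_1)\to0,\qquad\Pr(Y_j\le n\beta_3)\to0. \tag{17}$$

*Step 3 (The policy):* For slot $j$, draw a public codebook of $M=\lceil\mathrm e^{n\beta_2}\rceil$ independent codewords $(u_i^l,z_i^l)_{i\le n}$, each uniform on $[0,1]^{2n}$. At time $t_j$, the sender privately selects an index $l$ with probability proportional to
$$\Lambda_l=\prod_i\ell_{ij}(u_i^l).$$
If all weights vanish, it selects $l=1$. It sets the gates and computes $r_{i,j+1}$ as if this codeword were the vector of signals and offsets. Apart from the codebooks, the receiver sees only truthful updates.

We compare this policy with a *planted system*. This is the reference system in which the true signals and offsets are placed at a uniform index of the codebook, and the other entries are independent and uniform.

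Given the entire past, including the states, the planted codebook and index have density $\Lambda_l/M$. The law of the index given the codebook is thus the same in both systems. The conditional total variation distance between the systems in this step is
$$\frac12\,\mathbb E\Big|\frac1M\sum_l\Lambda_l-1\Big|\le\Pr(A_j>n\beta_1\mid\text{past})+\frac12\sqrt{\mathrm e^{n\beta_1}/M}.$$
This is the soft-covering bound [18]. To obtain it, split $\Lambda_l$ at $\mathrm e^{n\beta_1}$, and bound the large part by its mean and the small part by its variance. Averaging over the planted past and summing over slots, (17) shows that the two systems are at total variation distance $o(1)$ over the whole frame.

Now let a decoder process the slots in order, choosing in each the codeword that maximizes $\prod_i\Theta_{ij}(u_i^l,z_i^l)$. In the planted system, this product has mean 1 for each false codeword, when $\Theta_{ij}$ is computed from the true $r_{ij}$. By Markov's inequality, the first error occurs in slot $j$ with probability at most
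$$\Pr(Y_j\le n\beta_3)+M\mathrm e^{-n\beta_3}\to0.$$
So the decoder computes, by time $t_j$, beliefs $\hat r_{ij}$ that equal $r_{ij}$ for all $i,j$ with probability $1-o(1)$.

*Step 4 (The actual posterior):* The receiver need not use this decoder, so we must control its Bayesian belief. Below, $C_0$ denotes constants that depend only on the generators, and $o(1)$ is uniform in $i$.

Under the policy, let $p_i'(t)$ be the law of $X_i(t)$ given the codebooks, the updates up to $t$, and the full initial state $X(0)$. Codebooks of future slots do not affect this law.

In the planted system, condition on $X(0)$ and on the codebooks, indices and updates of the slots before $j$. By independence, the law of $X_i(t_j)$ is its posterior given its own signals, offsets, updates and $X_i(0)$. Conditioning on $X_i(0)$ changes the law of everything after $T_0$ by a density in $[1-h,1+h]$. So this posterior is within $C_0h$ of $r_{ij}$.

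Let $\chi$ be any vector function of $X(0)$ and these codebooks and updates, with $\|\chi\|\le1$. By Step 3, under the policy,
$$\mathbb E\big[\chi\cdot(e_{X_i(t_j)}-\hat r_{ij})\big]\le C_0h+o(1).$$
Taking the supremum over $\chi$ gives
$$\mathbb E\|p_i'(t_j)-\hat r_{ij}\|\le C_0h+o(1). \tag{18}$$

Let $G<j\le S$, and let $i$ be a source that is not a carrier. Then $r_{ij}$ and $r_{i,j+1}$ have the same law in the reference system. By (18),
$$\mathbb E\|p_i'(t_{j+1})\|^2-\mathbb E\|p_i'(t_j)\|^2\le C_0h+o(1).$$
Within the slot, $p_i'(t)P_{t_{j+1}-t}$ is a martingale, and it is within $C_0h$ of $p_i'(t)$. Orthogonality of martingale increments therefore gives
$$\mathbb E\|p_i'(t)-\hat r_{ij}\|\le C_0\sqrt h+o(1),\qquad t_j\le t\le t_{j+1}. \tag{19}$$

*Step 5 (Repetition):* Let $C_1$ be a common Lipschitz constant of the functions $\tilde v_\nu$. It does not depend on $h$. Summing over the sources that are not carriers, define
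$$\Xi=\frac1n\sum_i\sum_{j=G+1}^S\int_{t_j}^{t_{j+1}}\Big[\tilde v(\hat r_{ij})-C_1\|p_i'(t)-\hat r_{ij}\|\Big]dt.$$
Fix codebooks for which the conditional mean of $\Xi$ is at least $\mathbb E\Xi$. Repeat the frame forever with these codebooks and fresh private randomness.

Given the state at the start of a frame, that frame is independent of all earlier updates. The receiver's actual belief is therefore $p_i(t)=\mathbb E[p_i'(t)\mid\mathcal F_t]$, where $p_i'$ refers to the current frame. Since $\hat r_{ij}$ is $\mathcal F_t$-measurable, Jensen's inequality gives
$$\mathbb E\|p_i(t)-\hat r_{ij}\|\le\mathbb E\|p_i'(t)-\hat r_{ij}\|.$$
As $v\ge\tilde v\ge0$, each frame yields expected utility at least $\mathbb E\Xi$ per source. By (c) and (19),
$$\liminf_nV_n(n\rho)\ge\frac{(S-G)h}{T_0+Sh}\Big[(1-\eta)(J-\eta)-C_0C_1\sqrt h\Big].$$
Let $S\to\infty$, then $h\to0$, then $\eta\to0$. ∎

## V. The Information Value of the Budget

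To interpret (4), we compare it with a program that has only an information constraint:
$$F(C)=\sup\{\mathbb Ev_k(p):\ \text{the law is balanced with }b=y=0,\ \ \mathbb Eg_k(p)\le C\}.$$
Mixing laws shows that $F$ is concave, so it is continuous on $(0,\infty)$. Let $\pi^*$ be the largest stationary probability and $\gamma$ the largest exit rate, over all states and types.

**Theorem 3.** *For every $\rho>0$,*
$$F\Big(\frac{\pi^*\rho}{\mathrm e}\Big)\le W(\rho)\le F\Big(\min\Big\{\frac\rho{\mathrm e},\ \frac{\pi^*\rho}{\mathrm e}+\sqrt{2\gamma\rho}\Big\}\Big).$$

**Proof:** Take a feasible law in (4). It remains balanced when $b$ and $y$ are set to zero, so for the upper bound it suffices to bound $\mathbb Eg$. The first bound follows from $y\ln(b/y)\le b/\mathrm e$.

For the second, use $y_x\le b_xp_x$ and $\sqrt u\ln(1/u)\le1-u$ on $(0,1]$ to obtain
$$y_x\ln\frac{b_x}{y_x}=y_x\ln\frac{b_xp_x}{y_x}+y_x\ln\frac1{p_x}\le\frac{b_xp_x}{\mathrm e}+\sqrt{b_xy_x}\,(1-p_x).$$
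The first terms have total mean at most $\pi^*\rho/\mathrm e$. Condition (3) with $f(p)=\|p\|^2$ gives $\mathbb E\sum_xy_x(1-p_x)^2\le2\gamma$. By Cauchy–Schwarz, the second terms have total mean at most $\sqrt{2\gamma\rho}$.

For the lower bound, take a type and state $x^*$ that attain $\pi^*$. Fix $\eta\in(0,1)$ and put $b^*=K\rho/\eta$. Apply the proof of Theorem 1 to one such source, with intensity $b^*/\mathrm e$ on $x^*$ and its gate always open. This gives a balanced law with
$$y_{x^*}=b^*p_{x^*}/\mathrm e,\qquad\mathbb Eg\le\mathbb E\,y_{x^*}\ln\frac{b^*}{\mathrm e\,y_{x^*}}.$$
If we relabel its intensity as $b^*$, its information constraint has slack at least $\mathbb Ey_{x^*}=\pi^*b^*/\mathrm e$.

Give this law weight $\eta/K$. It uses budget $\rho$ and supplies slack $\pi^*\rho/\mathrm e$. For each other type, give weight $\eta/K$ to $b=0$, $p=\pi$. Give the remaining weight $1-\eta$ to any law feasible for $F(\pi^*\rho/\mathrm e)$. The mixture is feasible in (4). Let $\eta\to0$. ∎

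Thus, at large budgets, one unit of intensity is worth $\pi^*/\mathrm e$ nats per unit time.

Budget (1) ties each clock to one source and one state. Suppose instead that there is one *shared clock* of rate $R$. At each ring, the sender may report the current state of one predictably chosen source. Let $V_n^{\rm sh}(R)$ be the optimal utility per source.

**Theorem 4.** *If $R_n\ln n/n\to C\in(0,\infty)$, then $V_n^{\rm sh}(R_n)\to F(C)$.*

**Proof:** Inequality (7) now holds with $b_{ix}=R_n$, and also $\sum_{i,x}y_{ix}\le R_n$. For $nd\ge3$, concavity gives $\sum_{i,x}y_{ix}\ln(R_n/y_{ix})\le R_n\ln(nd)$. The proof of Theorem 1 then yields $V_n^{\rm sh}(R_n)\le F(R_n\ln(nd)/n)$.

For the lower bound, apply the construction of Theorem 2 to a law feasible for $F(C)$. Only the carriers send updates, and we change how they do so. Divide each slot into $n$ equal parts. Let each codeword also list an independent uniform carrier for each part. At a ring, the sender reports the carrier listed by the selected codeword.

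With probability tending to one, $(1+o(1))R_nh$ parts contain a ring. In the planted system, a false codeword then agrees with all reported identities with probability at most
$$(\eta n)^{-(1+o(1))R_nh}=\mathrm e^{-n(Ch+o(1))}.$$
So decoding by agreement succeeds whenever $\beta_2<Ch$. For small $\eta'$ and large $G$,
$$\bar A_j\le(1-\eta)h(C+\eta')+\frac{\ln d}G<Ch,$$
which replaces (16). In the planted system, the carriers and their updates are independent of the other sources. The rest of Steps 3–5 is unchanged. ∎

## VI. The Binary Persuasion Game

We return to the binary game. Since $\mathbb Ep_i(t)=\pi$, Markov's inequality bounds the utility of every policy by
$$\bar V=\frac1K\sum_k\frac{\pi_k}q .$$
This is the static persuasion value of [4]. Here $\pi^*=\max_k\max\{\pi_k,1-\pi_k\}\ge1/2$, so Theorem 3 determines the required budget within a factor of two.

The next lemma computes $F$. It involves the participation threshold $c_{\min}=q\mu/(1-q)-\lambda$ of [1].

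**Lemma 3.** *For $0\le w<\pi_k/q$, define*
$$I_k(w)=(1-q)\,c_{k,\min}\,w\,\ln\Big(1+\frac{q-\pi_k}{(1-q)(\pi_k-qw)}\Big). \tag{20}$$
*Then $I_k(w)$ is the least value of $\mathbb Eg_k(p)$ subject to $\mathbb Ep=\pi_k$ and $\Pr(p\ge q)=w$. Moreover,*
$$F(C)=\max\Big\{\frac1K\sum_kw_k:\ \frac1K\sum_kI_k(w_k)\le C\Big\}.$$

**Proof:** When $y=0$, balance is equivalent to $\mathbb Ep=\pi$. Indeed, for convex $f$,
$$\mathbb E[f'(p)(\pi-p)]\le f(\pi)-\mathbb Ef(p)\le0.$$
With $\operatorname{logit}p=\ln\frac p{1-p}$, we have
$$g(p)=\kappa(p-\pi)(\operatorname{logit}p-\operatorname{logit}\pi).$$

The case $w=0$ is attained by $p=\pi$. For $w>0$, replace $p$ by its conditional means on $\{p\ge q\}$ and $\{p<q\}$. Then contract both values toward $\pi$ by a common factor until the upper one equals $q$. Both steps preserve the mean, and by convexity neither increases $\mathbb Eg$.

The lower value is now $p_-=(\pi-qw)/(1-w)$, which must be positive for $\mathbb Eg$ to be finite. This two-point law has
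$$\mathbb Eg=\kappa(q-\pi)\,w\,(\operatorname{logit}q-\operatorname{logit}p_-).$$
Since $\kappa(q-\pi)=(1-q)c_{\min}$, this equals (20). ∎

Call a policy *separable* if the gates of each source depend only on that source, its clocks, and its own independent seed. Let $\bar\lambda_k=\lambda_k(1-\pi_k/q)$, and let $\bar\lambda$ be the average of these numbers. Let $V_n^{\rm ZOH}(R)$ be the optimal utility per source in the game of [1].

**Theorem 5.** *In the binary game:*

*(i) As $\rho\to\infty$,*
$$\bar V-W(\rho)=\exp\Big(-\frac{\pi^*}{\mathrm e\,\bar\lambda}\,\rho+O(\sqrt\rho)\Big).$$

*(ii) For every $n$, the utility $J$ per source of any separable policy with budget $n\rho$ satisfies*
$$\bar V-J\ge\frac{\min_k\bar\lambda_k}{q\,(\rho+5\max_k\kappa_k)}.$$

*(iii) For every $n$ and $\rho>0$, we have $W(0.77\rho)\ge V_n^{\rm ZOH}(n\rho)$.*

**Proof:** (i) By (20),
$$I_k(\pi_k/q-\delta)=\bar\lambda_k\ln(1/\delta)+O(1),$$
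uniformly for $0<\delta\le\pi_k/q$. Giving every type the same small gap $\delta$ costs $\bar\lambda\ln(1/\delta)+O(1)$. Conversely, an average gap $\delta$ forces each gap to be at most $K\delta$, and so costs at least $\bar\lambda\ln(1/\delta)-O(1)$. Hence $\bar V-F(C)=\exp(-C/\bar\lambda+O(1))$. Theorem 3 gives the claim.

(ii) Under a separable policy, updates of other sources do not move $p_i$. We apply (8) to the nonconvex $C^1$ function
$$f(p)=p\,\big[(1-p/q)^+\big]^2.$$
The integrand is
$$f'(p)(\lambda-\kappa p)+y_0B_f(0,p)+y_1B_f(1,p).$$
It vanishes for $p\ge q$. For $p<q$, direct calculation gives
$$1-4p/q\le f'(p)\le1,\qquad B_f(0,p)\ge-p/2,\qquad B_f(1,p)\ge-1.$$
Since $y_0\le b_0$, $y_1\le b_1p$ and $\lambda/q<\kappa$, the integrand is then at least $\lambda-(5\kappa+|b|)p$.

Let $J_T$ be the average of $\Pr(p\ge q)$ over $[0,T]$. The time average of $\mathbb E[p\,\mathbf 1\{p<q\}]$ is at most $\pi-qJ_T$, and $1-J_T\ge1-\pi/q$. So (8) gives
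$$\bar\lambda_k-(5\kappa+|b|)(\pi-qJ_T)\le1/T.$$
As $T\to\infty$, the gap of this source is at least $\bar\lambda_k/(q(5\kappa+|b|))$. Averaging over the sources and applying Jensen's inequality proves (ii).

(iii) By [1, Lemmas 2 and 3 and Sec. V], the game of [1] has an optimal policy in which each source is either idle or uses a budget $c_{\min}+s$ with $s>0$. In the latter case it yields utility $w=\pi t/q$, where
$$t=\frac s{s+ac_{\min}},\qquad a=\frac{1-q}q.$$
Put $\hat\pi=\max\{\pi,1-\pi\}$, $z=at\pi/\hat\pi$ and $z'=at\pi/(1-\pi)$. Then $z\le z'<1$ and $z\le at$. Substituting in (20),
$$I(w)=\hat\pi c_{\min}z\ln\Big(\frac t{1-t}\cdot\frac{1-z'}{z'}\Big)\le\hat\pi c_{\min}z\Big(\ln\frac t{1-t}+\ln\frac{1-z}z\Big).$$
For all $u>0$ we have $\ln u\le0.28(1+u)$, since the difference is largest at $u=1/0.28$, where it is negative. Therefore
$$I(w)\le0.28\,\hat\pi c_{\min}\Big(\frac z{1-t}+1\Big)\le0.28\,\pi^*(c_{\min}+s).$$
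Mix the two-point laws of Lemma 3 over the $n$ sources, using $p=\pi$ for idle ones. This gives $F(0.28\pi^*\rho)\ge V_n^{\rm ZOH}(n\rho)$. Since $0.28\,\mathrm e<0.77$, Theorem 3 completes the proof. ∎

Parts (i) and (ii) concern the same receiver and the same budget. The exponential improvement therefore comes entirely from linking the sources. Part (iii) changes both the receiver and the policy class. It shows that, with many sources, the larger policy class more than offsets any loss from facing a Bayesian receiver.

## VII. Numerical Results

Consider identical sources with $\lambda=1$, $\mu=3$ and $q=1/2$. Then $\bar V=1/2$, $c_{\min}=2$ and $\pi^*=3/4$. By (20), a fraction $t$ of $\bar V$ requires the information rate
$$I=\frac t2\ln\Big(1+\frac2{1-t}\Big).$$
By Theorem 3, the least budget per source in the limit lies between $\mathrm eI$ and $4\mathrm eI/3$. For $t\ge1/2$, the game of [1] requires $2/(1-t)$. By Theorem 5(ii), separable policies against a Bayesian receiver require at least $2/(1-t)-20$.

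**Table I. Budget per source needed to obtain a fraction $t$ of $\bar V$**

| $t$ | 0.5 | 0.9 | 0.99 | 0.999 |
|---|---|---|---|---|
| Game of [1] | 4 | 20 | 200 | 2000 |
| Separable policies: necessary | – | – | 180 | 1980 |
| All policies: necessary for every $n$ | 1.09 | 3.72 | 7.13 | 10.32 |
| All policies: sufficient as $n\to\infty$ | 1.46 | 4.97 | 9.52 | 13.77 |

Next, take the five sources of [1, Sec. VII-A] as five types. Then $\bar\lambda\approx0.515$ and $\pi^*\approx0.821$, so the exponent in Theorem 5(i) is about $0.586$. The value $\pi^*$ belongs to state 0 of source 3, which is the last source activated in [1]. In our setting, the optimal exponent is attained by spending the whole budget on unfavorable updates from a small fraction of the sources of that type.

## VIII. Conclusion

We determined the value of persuasion by timing truthful updates, for a committed sender and a Bayesian receiver, in the limit of many independent finite-state sources. The value is a single-source linear program in which the information carried by the gates must cover the dissipation of beliefs. In the binary game, linking the sources reduces the gap to the static persuasion value from order at least $1/\rho$ to exponentially small.

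Our upper bounds hold for every $n$, but the matching policies are asymptotic and use exponentially large codebooks. It remains open how many sources are needed for a given accuracy, whether efficient codes attain the limit, and whether (4) has a closed form at intermediate budgets.

## References

[1] A. B. Gundogan and M. Bastopcu, "Strategic persuasion through information timeliness," arXiv:2607.15939, 2026.

[2] A. B. Gundogan and M. Bastopcu, "Timely persuasion with opposing senders: When does competition help the receiver?" arXiv:2610.04468, 2026.

[3] E. Tekez, M. Bastopcu, and S. Gezici, "Strategic information transmission over gossip networks," arXiv:2609.10576, 2026.

[4] E. Kamenica and M. Gentzkow, "Bayesian persuasion," *Amer. Econ. Rev.*, vol. 101, 2011.

[5] J. C. Ely, "Beeps," *Amer. Econ. Rev.*, vol. 107, 2017.

[6] J. Renault, E. Solan, and N. Vieille, "Optimal dynamic information provision," *Games Econ. Behav.*, vol. 104, 2017.

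[7] G. Ashkenazi-Golan, P. Hernández, Z. Neeman, and E. Solan, "Markovian persuasion with two states," arXiv:2209.06536, 2022.

[8] E. Lehrer and D. Shaiderman, "Markovian persuasion," arXiv:2111.14365, 2021.

[9] A. Kolb and B. Zhou, "Dynamic disclosure with(out) timestamps," arXiv:2609.25485, 2026.

[10] G. Chen and S. C. Liew, "An index policy for minimizing the uncertainty-of-information of Markov sources," arXiv:2212.02752, 2022.

[11] M. Le Treust and T. Tomala, "Persuasion with limited communication capacity," *J. Econ. Theory*, vol. 184, 2019.

[12] O. Gossner, P. Hernández, and A. Neyman, "Optimal use of communication resources," *Econometrica*, vol. 74, 2006.

[13] Y. M. Kabanov, "The capacity of a channel of the Poisson type," *Theory Probab. Appl.*, vol. 23, 1978.

[14] M. H. A. Davis, "Capacity and cutoff rate for Poisson-type channels," *IEEE Trans. Inf. Theory*, vol. 26, 1980.

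[15] R. G. Gallager, "Basic limits on protocol information in data communication networks," *IEEE Trans. Inf. Theory*, vol. 22, 1976.

[16] V. Anantharam and S. Verdú, "Bits through queues," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[17] H. Viswanathan and T. Berger, "Sequential coding of correlated sources," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

[18] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[19] E. C. Song, P. Cuff, and H. V. Poor, "The likelihood encoder for lossy compression," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[20] S. K. Mitter and N. J. Newton, "Information and entropy flow in the Kalman–Bucy filter," *J. Stat. Phys.*, vol. 118, 2005.

[21] P. Brémaud, *Point Processes and Queues: Martingale Dynamics*. Springer, 1981.

[22] R. T. Rockafellar, *Convex Analysis*. Princeton Univ. Press, 1970.

[23] V. Strassen, "The existence of probability measures with given marginals," *Ann. Math. Statist.*, vol. 36, 1965.
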